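\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Y{\mathcal{Y}}
\def\V{\mathcal{V}}
\def\F{\mathcal{F}}
\def\bt{\mathbf{t}}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{Problem}{Problem}

\begin{document}

\title[Lower complexity adaptation for plans and potentials]{Lower Complexity Adaptation for Optimal Transport Plans and Potentials: the Critical Dimension is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

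\begin{abstract}
The empirical optimal transport (OT) cost converges at a rate set by the simpler of the two marginals. Whether plans and potentials do the same has been open outside the semi-discrete case. We answer this question for the squared Euclidean cost, when one marginal has a density bounded away from zero and infinity on a convex body of $\R^d$ and the other is an arbitrary probability on a $k$-dimensional set. Nothing is assumed about the OT map. Plans, maps and potentials converge in $L^1$ at the rate $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/k}$, according as $k<2$, $k=2$ or $k>2$, whichever marginal is sampled. If the density is H\"older continuous and $k\le2$, the potentials satisfy a functional central limit theorem. This fails for $k=3$, although the cost still converges at the parametric rate there: for some H\"older densities, no estimator of the potential is $\sqrt n$-consistent. The main tool is a second-order expansion of the OT cost whose remainder is uniform over all target measures.
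\end{abstract}

\maketitle

\section{Introduction}

Statistical optimal transport (OT) is limited by the curse of dimensionality. The main exception is the \emph{lower complexity adaptation} (LCA) principle of Hundrieser, Staudt and Munk \cite{HSM}. For smooth costs, if one marginal lives on a $k$-dimensional manifold, then the empirical cost converges at the rate $n^{-1/2}$ for $k\le3$ and $n^{-2/k}$ for $k\ge5$, however complex the other marginal is. For $k\le 3$ it also has a distributional limit \cite{HKSM}. Many applications concern the solution of the problem rather than its value: potentials are equilibrium prices \cite{Galichon}, and maps are multivariate quantiles \cite{CGHH}. In their survey, del Barrio, Gonz\'alez-Sanz, Loubes and Rodr\'iguez-V\'itores \cite[Section~3.4]{Survey} ask whether potentials and plans obey the LCA principle too. We answer this question for the squared Euclidean cost.

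We begin with the setting. Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, and let $\Y\subset\R^d$ be compact. For probabilities $Q$ on $\Omega$ and $P$ on $\Y$, the OT cost is $\mathcal T_2(P,Q)=\int\|x\|^2dQ+\int\|y\|^2dP-2\V(Q,P)$, where
\begin{equation}\label{eq:dual}
\V(Q,P)=\max_{\pi\in\Pi(Q,P)}\int\langle x,y\rangle\,d\pi=\min_{\varphi}\Big\{\int\varphi\,dQ+\int\varphi^*dP\Big\}
\end{equation}
and $\varphi^*(y)=\max_{x\in\Omega}\{\langle x,y\rangle-\varphi(x)\}$. We use the following assumptions.
\begin{itemize}
\item[(A)] $Q$ has a density $q$ bounded away from zero and infinity on $\Omega$.
\item[(A$_\alpha$)] (A) holds and $q$ is $\alpha$-H\"older continuous on $\Omega$, where $0<\alpha\le1$.
\item[(D$_k$)] Either $k\geq1$ is an integer and $\Y$ is covered by finitely many $\mathcal C^2$ images of $[0,1]^k$, or $k>0$ and $\Y$ can be covered by $O(\epsilon^{-k/2})$ balls of radius $\epsilon$.
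\end{itemize}
The two alternatives in (D$_k$) correspond to the semiconcave and Lipschitz cases of \cite{HSM}. Every compact set satisfies (D$_d$). The probability $P$ on $\Y$ is \emph{arbitrary}: it may have atoms, a singular part or a disconnected support.

Under (A) there is a unique convex continuous function $\varphi_P=\varphi_{Q,P}$ on $\Omega$ with $\int\varphi_P\,dQ=0$ whose gradient $T$ pushes $Q$ forward to $P$ \cite{Villani}. These are the \emph{OT potential} and the \emph{OT map}. Let $P_n$ and $Q_m$ be the empirical measures of independent i.i.d.\ samples $Y_1,\dots,Y_n\sim P$ and $X_1,\dots,X_m\sim Q$, with $P_\infty=P$ and $Q_\infty=Q$. We write $\hat\pi$ for an optimal plan in $\Pi(Q_m,P_n)$ and
$$\hat\varphi(x)=\max_{y\in{\rm supp}(P_n)}\{\langle x,y\rangle-\hat z(y)\},\qquad \int\hat\varphi\,dQ=0,$$
for an empirical potential, where $\hat z$ is an optimal dual variable for $P_n$. Neither is unique in general, and our results hold for every measurable choice. Constants $C,c>0$ may depend on $\Omega$, $\Y$, $k$, $\alpha$ and the bounds on $q$ and its H\"older norm. They never depend on $P$ or on the sample sizes.

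The available limit theory for potentials covers two opposite situations. If $P$ is finitely supported, the problem is finite-dimensional, and central limit theorems (CLTs) are proved in \cite{dBGL} for potentials and in \cite{SGK} for maps. If $\varphi_P$ is strongly convex and $\mathcal C^{3,\alpha}$, Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} recently proved a one-sample CLT for $d\le3$, and the rate $n^{-2/d}$, up to logarithms, for $d\ge4$. See also \cite{Kono} for scalar functionals and \cite{MBNW} for rates for smooth maps. Strong convexity forces $P$ to be full-dimensional, so it excludes the situation to which LCA refers. For entropic OT, adaptation of potentials and plans is proved in \cite{Stromme}, with constants that blow up as the regularization vanishes. Finally, stability bounds that are uniform in $P$ are given in \cite{DM}, and in sharp form for uniform and log-concave $Q$ in \cite{OpenAI,Ruan}. These control the error by a Wasserstein distance between the targets and do not identify its leading term.

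Our answer has two parts. The \emph{rates} for plans, maps and potentials do adapt to $k$ (Theorem~\ref{thm:rates}). The \emph{critical dimension}, however, is not that of the cost. For H\"older densities the potentials satisfy a CLT whenever $k\le2$ (Theorem~\ref{thm:clt}), whereas for $k=3$ they may not be estimable at the parametric rate by any method (Theorem~\ref{thm:lower}).

The paper is arranged as follows. Section~\ref{sec:rates} gives the rates. Section~\ref{sec:clt} contains the linearization theorem, the CLT and the lower bound, each with an outline of its proof. Section~\ref{sec:appl} describes some applications and Section~\ref{sec:open} lists what is left open. Complete proofs are in the supplementary material at the end.

\section{Convergence rates for plans, maps and potentials}\label{sec:rates}

Set
$$\beta(n,k)=\begin{cases}n^{-1}&\text{if }k<2,\\ n^{-1}\log n&\text{if }k=2,\\ n^{-2/k}&\text{if }k>2.\end{cases}$$

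\begin{theorem}\label{thm:rates}
Assume {\rm(A)} and {\rm(D$_k$)}. Let $n,m\in\{2,3,\dots,\infty\}$, not both infinite, and put $\beta=\beta(\min(n,m),k)$. Then, for every probability $P$ on $\Y$,
\begin{enumerate}
\item $0\le\E[\mathcal T_2(P_n,Q_m)]-\mathcal T_2(P,Q)\le C\beta$;
\item $\E\int\|y-T(x)\|\,d\hat\pi(x,y)\le C\sqrt\beta$;
\item $\E\|\nabla\hat\varphi-T\|_{L^1(Q)}+\E\|\hat\varphi-\varphi_P\|_{L^1(Q)}\le C\sqrt\beta$.
\end{enumerate}
\end{theorem}

For $k>4$, part 1 is essentially contained in \cite{HSM}. For $k<4$ it improves the bound $n^{-1/2}$ obtained there. It has the form of \cite[Theorem~1.1]{Survey}, with $d$ replaced by $k$ and without the hypothesis that $T$ is $\mathcal C^1$ and strongly monotone.

Part 2 measures the error of the plan along the $y$ coordinate. Some such choice is necessary, since the first marginal $Q_m$ converges in Wasserstein distance at the $d$-dimensional rate. For integer $k\le d$, the rates for plans and maps cannot be improved. Indeed, for $m=\infty$ both errors dominate the $1$-Wasserstein distance between $P_n$ and $P$, which is of order $\sqrt{\beta(n,k)}$ when $P$ is uniform on a $k$-dimensional cube \cite{AKT,Dudley}. Theorem~\ref{thm:lower} will show that the exponent is optimal for potentials as well.

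The proof rests on the Hessian of the semi-discrete dual problem, which is a graph Laplacian \cite{KMT}. We show that its $j$-th eigenvalue is at least $cj^{2/k}$, for all choices of atoms and weights. The bias of the cost is then expressed exactly through the trace of the inverse Laplacian. To sample $Q$ we use an identity of Xu \cite{Xu}, which relates matching to semi-discrete transport with Dirichlet weights.

\section{Central limit theorems for the potentials}\label{sec:clt}

\subsection{Linearization without regularity}
When $k<d$, the map $T$ collapses sets of dimension at least $d-k$ and may be discontinuous. There is then no uniformly elliptic equation to linearize. The next result is the substitute, and it needs no condition on the dimension of $\Y$.

\begin{theorem}\label{thm:lin}
Assume {\rm(A$_\alpha$)}. There is $\theta\in(0,1]$ and, for every probability $P$ on $\Y$, a bounded positive semidefinite operator $R_P$ on $L^2(Q)$ with $R_P1=0$, such that
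\begin{align}
\big\|\varphi_{(1+g)Q,P}-\varphi_{P}+R_Pg\big\|_{L^1(Q)}&\le C\|g\|_\infty^{1+\theta},\label{eq:lin1}\\
\Big|\V((1+g)Q,P)-\V(Q,P)-\int g\varphi_P\,dQ+\frac12\int g\,R_Pg\,dQ\Big|&\le C\|g\|_\infty^{2+\theta},\label{eq:lin2}
\end{align}
whenever $\|g\|_\infty\le\frac12$ and $\int g\,dQ=0$. Here all potentials are centered with respect to $Q$. Each $R_Pg$ has the form $h_g\circ T$ with $h_g\in L^2(P)$, and $R_P\neq0$ unless $P$ is a Dirac mass. If {\rm(D$_k$)} holds with $k<4$, then $R_P$ is Hilbert--Schmidt.
\end{theorem}

For finitely supported $P$, the operator $R_P$ is the inverse of the graph Laplacian mentioned above. In general it is the strong limit of these inverses along any weak approximation of $P$. It takes the place of the inverse linearized Monge--Amp\`ere operator.

The proof starts from a Gaussian weight on $\Omega$. For that weight the mass of each Laguerre cell is log-concave in the dual variables, while the masses have constant sum. Together these facts bound the third derivative of the dual functional, independently of the number of cells. A H\"older density has no such concavity. We reach it through a Neumann series which, by interpolation, converges in a norm slightly stronger than the energy norm. This step is modeled on Meyers' estimate for elliptic equations \cite{Meyers}.

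\subsection{Curves and surfaces}
When $R_P$ is Hilbert--Schmidt, there is a centered $I_P\in L^2(P;L^2(Q))$ with $\langle I_P(\cdot),g\rangle_{L^2(Q)}=h_g$ for all $g$. This is the influence function of the potential. Let $\mathbb G_P$ be the centered Gaussian element of $L^2(Q)$ with covariance operator $R_P^2$.

\begin{theorem}\label{thm:clt}
Assume {\rm(A$_\alpha$)} and {\rm(D$_k$)}, and let $m=rn$ with $r\in\{1,2,\dots,\infty\}$ fixed. There is $\gamma>0$ such that the following hold for every probability $P$ on $\Y$.
\begin{enumerate}
\item If $k\le2$, then
$$\sqrt n\,(\hat\varphi-\varphi_P)\underset w\to\sqrt{1+1/r}\ \mathbb G_P\qquad\text{in }L^1(Q).$$
In the one-sample case $r=\infty$ we have, moreover,
$$\E\Big\|\hat\varphi-\varphi_P-\frac1n\sum_{j=1}^nI_P(Y_j)\Big\|_{L^1(Q)}\le Cn^{-\frac12-\gamma}.$$
\item If $k>2$, then $\E\|\hat\varphi-\varphi_P\|_{L^1(Q)}\le Cn^{-(1+\gamma)/k}$.
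\end{enumerate}
\end{theorem}

Part 1 covers every probability carried by finitely many compact $\mathcal C^2$ surfaces in $\R^d$, and in particular every compactly supported probability in the plane. Integrating by parts, it also gives a CLT for $\int\langle\nabla\hat\varphi-T,\xi\rangle\,dx$, for each $\mathcal C^1$ vector field $\xi$ supported in the interior of $\Omega$.

The idea is that $\int g\varphi_{P_n}dQ$ is the derivative of $\tau\mapsto\V((1+\tau g)Q,P_n)$ at zero. Since \eqref{eq:lin2} is uniform in the target, it applies to $P_n$, and the derivative equals a central difference up to $O(\tau^{1+\theta})$. By Theorem~\ref{thm:rates}, each value in that difference is linear in $P_n$ up to $O(\beta)$. The total error $\beta/\tau+\tau^{1+\theta}$ can be made smaller than $\sqrt\beta$ by a power of $n$, which is enough when $k\le2$.

\subsection{The role of dimension three}
In view of the results for the cost, and of \cite{GMS}, one might expect Theorem~\ref{thm:clt} to extend to $k=3$. It does not.

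\begin{theorem}\label{thm:lower}
Let $1\le k\le d$ be integers, $0<\alpha<1$ and $a>(1+\alpha)/k$. There is a probability $Q$ on $[0,1]^d$, with $\alpha$-H\"older density $\frac12\le q\le\frac32$, that has the following property. For every sequence of possibly randomized estimators $\tilde\varphi_n$, based on $Y_1,\dots,Y_n$ and on full knowledge of $Q$, there is a probability $P$ on $[-1,1]^k\times\{0\}$, not depending on $n$, such that
$$\limsup_{n\to\infty}\PP\big(\|\tilde\varphi_n-\varphi_P\|_{L^1(Q)}>n^{-a}\big)\ge\tfrac13 .$$
\end{theorem}

For $k\ge3$ and $\alpha<\frac12$ we can take $a<\frac12$. Hence \emph{the CLT for potentials holds for all H\"older densities and all probabilities on $k$-dimensional manifolds if and only if $k\le2$}. Letting $\alpha\to0$ shows that the exponent $1/k$ in Theorem~\ref{thm:rates} is optimal for potentials under (A). We also see that $\gamma\le\alpha$ in part 2 of Theorem~\ref{thm:clt}.

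The obstruction is a resonance between the marginals. Suppose that $q$ oscillates with amplitude $\delta^\alpha$ at scale $\delta$. Rearranging $P$ at that scale changes the cost by $O(\delta^2)$, apart from a linear term. But it can correlate the displacement with the oscillation of $q$, and this tilts the potential by $\delta^{1+\alpha}$. We hide such a rearrangement from the sample by matching moments, a standard device \cite{LNS} used in OT in \cite{NWR}.

\section{Applications}\label{sec:appl}

The limit in Theorem~\ref{thm:clt} can be simulated without computing $R_P$, by the Bayesian bootstrap \cite{Rubin}.

\begin{corollary}\label{cor:boot}
Assume {\rm(A$_\alpha$)} and {\rm(D$_k$)} with $k\le2$. Let $\tilde P=\sum_jD_j\delta_{Y_j}$, where $D\sim\Dir(1,\dots,1)$ is independent of the sample. The conditional law of $\sqrt n(\varphi_{\tilde P}-\varphi_{P_n})$ in $L^1(Q)$, given the sample, converges weakly in probability to the law of $\mathbb G_P$.
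\end{corollary}

This yields confidence intervals for contrasts $\int g\varphi_P\,dQ$ with $g$ bounded and $R_Pg\ne0$. In a matching market \cite{Galichon}, these compare the equilibrium utilities of groups of consumers. The consumers may have many characteristics, provided the products vary along at most two. For bivariate transport-based quantiles \cite{CGHH}, with the uniform law on a square or disc as reference, the result applies to every compactly supported data distribution.

\section{Open problems}\label{sec:open}

Our proof gives a small value of $\gamma$, which depends on the ambient dimension.

\begin{Problem}
Under {\rm(A$_\alpha$)} and {\rm(D$_k$)}, is $\min\{1/2,(1+\alpha)/k\}$ the optimal exponent for the potentials?
\end{Problem}

Theorem~\ref{thm:rates} allows all sample sizes, but Theorem~\ref{thm:clt} needs $m$ to be infinite or a multiple of $n$.

\begin{Problem}
Does the CLT hold for arbitrary sample sizes, and in particular when only $Q$ is sampled?
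\end{Problem}

Finally, we rely on the convexity of the Laguerre cells.

\begin{Problem}
Do the results extend to the costs $\|x-y\|^p$ with $p>1$, $p\neq2$?
\end{Problem}

\clearpage
\section*{Supplementary Material}

\subsection*{Convex functions with slopes in $\Y$}

Let $\F$ be the class of finite functions on $\Omega$ of the form $\varphi(x)=\sup_{y\in\Y}\{\langle x,y\rangle-z(y)\}$, with $z:\Y\to(-\infty,\infty]$. They are convex and uniformly Lipschitz, and one can always take $z=\varphi^*$. Conjugation does not increase uniform distances. We write
$$B_\varphi(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0 .$$

By uniqueness and the Arzel\`a--Ascoli theorem, $\varphi_{Q',P}$ is continuous in the uniform norm under weak convergence of $(Q',P)$, among measures $Q'$ satisfying (A). Consequently the directional derivatives of the concave function $\V$ are obtained by integrating the potentials.

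For $0<\ell\le1$, let $\mathcal A_\ell$ be the Voronoi partition of $\Omega$ generated by a maximal $\ell$-separated set. It consists of at most $C\ell^{-d}$ convex sets, of diameter at most $2\ell$ and volume at least $c\ell^d$. We use Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave \cite{Prekopa}. We also use the $L^1$ Poincar\'e inequality on a convex set, with constant at most its diameter \cite{AD}.

The first part of the next lemma adapts Dudley's approximation of convex bodies \cite{Dudley74}. The second is the entropy bound behind \cite{HSM}.

\begin{lemma}\label{lem:geom}
Assume {\rm(D$_k$)} and let $0<\delta\le1$.
\begin{enumerate}
\item For $\varphi\in\F$, the set $\Omega$ splits, up to null sets, into at most $C\delta^{-k/2}$ convex sets, on each of which $0\le\varphi-a\le\delta$ for some affine function $a$.
\item The centered elements of $\F$ have a $\delta$-net in the uniform norm of cardinality at most $\exp(C\delta^{-k/2})$.
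\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\Omega$ choose $y(x)\in\Y$ with $B_\varphi(x,y(x))=0$. Let $a_x$ be the affine minorant of $\varphi$ with slope $y(x)$ that touches it at $x$. Then
$$0\le\varphi(x)-a_{x'}(x)\le\Delta(x,x'):=\langle x-x',y(x)-y(x')\rangle .$$
It suffices to divide $\Omega$ into $C\delta^{-k/2}$ classes within which $\Delta\le\delta$. We then take one representative $x'$ per class, and split $\Omega$ according to which $a_{x'}$ is largest.

Under the covering condition, group the points by the position of $y(x)$. Otherwise write $y(x)=\Theta(t)$ for one of the $\mathcal C^2$ maps $\Theta$, and put $\zeta(x)=D\Theta(t)^\top x+At\in\R^k$. For two points using the same map and a large constant $A$, Taylor's formula gives
$$\Delta(x,x')\le\langle\zeta(x)-\zeta(x'),t-t'\rangle-(A-C)\|t-t'\|^2\le\|\zeta(x)-\zeta(x')\|^2 .$$
Since $\zeta$ is bounded, part 1 follows by grouping its values into sets of diameter $\sqrt\delta$.

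For part 2 it suffices to cover the conjugates on $\Y$. The functions $\varphi^*\circ\Theta+A\|\cdot\|^2$ are convex, uniformly bounded and uniformly Lipschitz on $[0,1]^k$, and such a class has entropy $O(\delta^{-k/2})$ \cite{Bron}. Under the covering condition, round the values of the Lipschitz function $\varphi^*$ to precision $2^{-i}$ on a $2^{-i}$-net of $\Y$, for $i=0,1,\dots$ in turn. Each net point has a bounded number of choices given the previous level. So the entropy is at most $C\sum_{2^{-i}\ge c\delta}2^{ik/2}$.
\end{proof}

For Lipschitz maps, the duality gap is known to control the $L^2$ error of a plan \cite{LN}. In $L^1$ no regularity is needed.

\begin{lemma}\label{lem:gap}
If $\varphi\in\F$ and $\pi$ is a probability on $\Omega\times\Y$ whose first marginal has density at most $A$, then
$\int\|y-\nabla\varphi(x)\|\,d\pi\le C\big(A\int B_\varphi\,d\pi\big)^{1/2}$.
\end{lemma}

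\begin{proof}
Extend $\varphi$ to $\R^d$ as $\max_{y\in\Y}\{\langle x,y\rangle-\varphi^*(y)\}$. For a unit vector $e$ and $t>0$ we have $\varphi(x\pm te)\ge\varphi(x)\pm t\langle e,y\rangle-B_\varphi(x,y)$. By convexity,
$$t\,|\langle e,y-\nabla\varphi(x)\rangle|\le B_\varphi(x,y)+\varphi(x+te)+\varphi(x-te)-2\varphi(x).$$
Along each line parallel to $e$, the second difference has integral at most $2t^2\Lip(\varphi)$. Hence $\int|\langle e,y-\nabla\varphi\rangle|\,d\pi\le t^{-1}\int B_\varphi\,d\pi+CAt$. Optimize in $t$ and sum over a basis.
\end{proof}

\subsection*{The semi-discrete Hessian}

Fix distinct sites $y_1,\dots,y_N\in\Y$. No constant below depends on them or on $N$. For $z\in\R^N$ let $\varphi_z(x)=\max_i\{\langle x,y_i\rangle-z_i\}$ and $T_z=\nabla\varphi_z$, and let $\Lag_i(z)\subset\Omega$ be the closed set where $i$ attains the maximum. We regard vectors in $\R^N$ as functions on the sites.

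Let $\mu$ be a multiple of $e^{-\|x\|^2/2}dx$ on $\Omega$, chosen so that $\bar q=dQ/d\mu$ satisfies $c\le\bar q\le1$. For a bounded function $f$ put
$$K^f(z)=\int\varphi_z\,f\,d\mu,\qquad G_i^f(z)=\int_{\Lag_i(z)}f\,d\mu,\qquad H^f=D^2K^f .$$
Then $\nabla K^f=-G^f$. We omit the superscript when $f=1$. We work in the open set $\mathcal U=\{z:G_i(z)>0\text{ for all }i\}$, and at a point of $\mathcal U$ we write
$$|\sigma|_*^2=\sum_i\sigma_i^2/G_i .$$

\begin{lemma}\label{lem:der}
The set $\mathcal U$ is convex, and the following hold on it.
\begin{enumerate}
\item If $f$ is continuous, then $K^f$ is $\mathcal C^2$ and $|H^f[v,w]|\le\|f\|_\infty H[v,v]^{1/2}H[w,w]^{1/2}$. The matrix $H^f$ annihilates constants. If $f\ge0$, it is positive semidefinite with nonpositive off-diagonal entries.
\item If $f$ is smooth, then $|H^fv|_*\le(\|f\|_\infty+\Lip(f))\,|Hv|_*$.
\item If $f$ is smooth and $z_s=z+su$ is a segment in $\mathcal U$, then $s\mapsto H^f(z_s)$ is Lipschitz. For almost every $s$, its derivative satisfies
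$$|\dot H^f[v,w]|\le C\|f\|_{\mathcal C^2}\|u\|_\infty|Hv|_*|Hw|_*\qquad\text{for all }v,w.$$
\end{enumerate}
\end{lemma}

\begin{proof}
First let $f$ be positive and concave. The set $\{(x,z):x\in\Lag_i(z)\}$ is convex, so $G_i^f$ is log-concave. Thus $\mathcal U$ is convex and $G_i^f$ is locally semiconcave on it. Since $\sum_iG_i^f$ is constant, each $G^f_i$ is also locally semiconvex, and hence locally $\mathcal C^{1,1}$. Almost everywhere, $M_i^f=-D^2\log G_i^f$ is positive semidefinite and
$$D^2G_i^f[v,w]=(H^fv)_i(H^fw)_i/G_i^f-G_i^fM_i^f[v,w].$$
These quantities sum to zero. Therefore
\begin{equation}\label{eq:bochner}
\sum_iG_i^fM_i^f[v,v]=\sum_i(H^fv)_i^2/G_i^f=:S_f(v)^2 .
\end{equation}
By symmetry of third derivatives and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:third}
|D^3K^f[u,v,w]|=\Big|\sum_iu_iD^2G_i^f[v,w]\Big|\le2\|u\|_\infty S_f(v)S_f(w).
\end{equation}

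A smooth $f$ with $\|f\|_{\mathcal C^2}\le1$ is a difference $f_1-f_2$ of smooth concave functions with $f_j\ge1$ and bounded $\mathcal C^1$ norms: take $f_2=C'-C\|x\|^2$. So $K^f$ is locally $\mathcal C^{2,1}$. The functions $K^{\|f\|_\infty\pm f}$ are convex, which gives the bound in part 1. That bound extends the $\mathcal C^2$ regularity to continuous $f$ by uniform approximation. The other claims in part 1 hold because adding a constant to $z$ leaves the cells unchanged, while increasing $z_j$ enlarges $\Lag_i$ for $i\ne j$.

For part 2 fix $A>\Lip(f)^2$. The function $-\frac12\|x\|^2+sf(x)-\frac A2s^2$ has negative definite Hessian at $s=0$, so it is concave on $\Omega\times(-s_0,s_0)$ for some $s_0>0$. Thus $\log G_i^{\exp(sf)}(z)-\frac A2s^2$ is concave in $(z,s)$. By Jensen's inequality, $\log G_i^{\exp(sf)}\ge\log G_i+s\bar f_i$, where $\bar f_i=G_i^f/G_i$. Compare the values at $(z\pm tv,\pm bt)$ with the value at $(z,0)$ and let $t\to0$. Almost everywhere, we obtain
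$$M_i[v,v]\ge2b\,\partial_v\bar f_i-Ab^2\quad\text{for all }b\in\R,$$
that is, $(\partial_v\bar f_i)^2\le AM_i[v,v]$. Since $(H^fv)_i=\bar f_i(Hv)_i-G_i\partial_v\bar f_i$, part 2 follows from \eqref{eq:bochner} with $f=1$. By continuity it holds on all of $\mathcal U$.

Finally, $G_i^{f_j}\ge G_i$ and part 2 give $S_{f_j}(v)\le C|Hv|_*$. So \eqref{eq:third} yields the integrated form of part 3 on almost every segment parallel to $u$, and by continuity on all of them.
\end{proof}

If $q$ is continuous, put $p=G^{\bar q}(z)$ and $L=\diag(p)^{-1}H^{\bar q}$. This operator is self-adjoint on $L^2(p)$, and $e^{-sL}$ is a Markov semigroup. Its eigenvalues are $0=\lambda_0\le\dots\le\lambda_{N-1}$, and $L^{-1}$ denotes its pseudo-inverse. The first part of the next lemma localizes the Brascamp--Lieb argument of \cite{DM}. The semigroup is also used, for uniform samples on the torus, in \cite{Feng}.

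\begin{lemma}\label{lem:spec}
Assume {\rm(A)} with $q$ continuous, and let $z\in\mathcal U$.
\begin{enumerate}
\item Suppose that $\Omega$ is partitioned into finitely many convex sets, on each of which $0\le\varphi_z-a\le\delta$ for some affine $a$. Let $\Pi$ be the conditional expectation under $Q$ given the partition. Then
$\|(1-\Pi)(v\circ T_z)\|_{L^2(Q)}^2\le C\delta H^{\bar q}[v,v]$.
\item We have $\lambda_1\ge c$ and, under {\rm(D$_k$)}, $\lambda_j\ge cj^{2/k}$.
\item We have $\|L^{-1}v\|_\infty\le C\|v\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi_{z+tv}-\varphi_z=-tU+\Delta_t$ with $U=v\circ T_z$. Then $0\le\Delta_t\le2|t|\|v\|_\infty$ and $\int\Delta_t\,d\mu=\frac12t^2H[v,v]+o(t^2)$. On a set $A$ of the partition, let $\tilde\mu$ be the probability proportional to $e^{-(\varphi_z-a)/\delta}\mu$. Since $\varphi_{z+tv}(x)$ is convex in $(x,t)$, the function
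$$\log\int e^{(tU-\Delta_t)/\delta}d\tilde\mu=\frac1\delta\int(tU-\Delta_t)\,d\tilde\mu+\frac{t^2}{2\delta^2}{\rm Var}_{\tilde\mu}(U)+o(t^2)$$
is concave in $t$. Its values at $t$ and $-t$ therefore have nonpositive sum, and so
$$\min_{b\in\R}\int_A(U-b)^2d\mu\le e\delta\liminf_{t\to0}t^{-2}\int_A(\Delta_t+\Delta_{-t})\,d\mu .$$
Sum over $A$, and use $Q\le\mu$ and $H\le CH^{\bar q}$, to obtain part 1.

The trivial partition gives $\lambda_1\ge c$. A partition into $M$ sets gives $\lambda_M\ge c/\delta$ by the min--max principle. Part 2 follows from Lemma~\ref{lem:geom}.

For part 3 we follow Nash \cite{Nash}. With norms taken in $L^1(p)$ and $L^2(p)$, the partition $\mathcal A_\ell$ gives
$$\|v\|_2^2\le C\ell H^{\bar q}[v,v]+C\ell^{-d}\|v\|_1^2,\qquad0<\ell\le1 .$$
Let $\|v\|_1=1$ and $F(s)=\|e^{-sL}v\|_2^2$. While $F\ge2C$, the choice $\ell=(2C/F)^{1/d}$ gives $F'\le-cF^{1+1/d}$. So $F(1)$ is bounded, and by duality $\|e^{-L}v\|_\infty\le C\|v\|_2$ for all $v$. For centered $v$, conclude from $L^{-1}v=\int_0^1e^{-sL}v\,ds+e^{-L}L^{-1}v$ and $\lambda_1\ge c$.
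\end{proof}

By the implicit function theorem, the solution $z=z(p)$ of $G^{\bar q}(z)=p$ is, modulo constants, a $\mathcal C^1$ function of the positive probability vector $p$. The lemma also applies to the normalization of $\mu$, and gives
\begin{equation}\label{eq:gap}
H[v,v]\le C|Hv|_*^2 .
\end{equation}

\subsection*{Dirichlet weights}

For integers $\nu_i\ge0$ with sum $m$, let $V(\nu)$ be the maximum of $\sum_{l\le m}\langle X_l,y_{\sigma(l)}\rangle$ over the assignments $\sigma$ that send $\nu_i$ points to $y_i$. For every $z$,
\begin{equation}\label{eq:weak}
V(\nu)\le\sum_{l\le m}\varphi_z(X_l)+\langle\nu,z\rangle .
\end{equation}
Equality holds if and only if some such assignment is \emph{compatible} with $z$, meaning that $X_l\in\Lag_{\sigma(l)}(z)$ for all $l$. When all $\nu_i=1$, the next lemma is due to Xu \cite[Section~2.1]{Xu}. We need multiplicities, so we include a proof.

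\begin{lemma}\label{lem:dir}
Let $\nu_i\ge1$ be integers with sum $m+1$, and set $z_i^\nu=-V(\nu-e_i)$. Then $(Q(\Lag_i(z^\nu)))_{i\le N}$ has the Dirichlet law $\Dir(\nu)$.
\end{lemma}

\begin{proof}
Call $z$ \emph{$\nu$-balanced} if, for every $j$, some assignment with counts $\nu-e_j$ is compatible with $z$. By \eqref{eq:weak}, such a $z$ equals $z^\nu$ up to a constant. To see that one exists, take a dual solution $z$ for the fractional masses $\nu_i-1/N$. For a nonempty set $I$ of sites, fewer than $\sum_{i\in I}\nu_i$ points have all their compatible sites in $I$. Hall's theorem then provides the assignments.

Add a point $X_{m+1}$, and let $\Lag_i^\circ$ be the set where $i$ is the only maximizer. If $X_{m+1}\in\Lag_i^\circ(z)$, then $z$ is $\nu$-balanced for the first $m$ points if and only if it is $(\nu+e_i)$-balanced for all $m+1$. Also, $\Lag^\circ_i(z^{\nu+e_i})$ contains at most $\nu_i$ of the $m+1$ points. Let $F\ge0$ be invariant under adding constants. By exchangeability,
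\begin{align*}
\E\big[F(z^\nu)Q(\Lag_i(z^\nu))\big]&=\E\big[F(z^{\nu+e_i})\,\mathbb I\{X_{m+1}\in\Lag_i^\circ(z^{\nu+e_i})\}\big]\\
&\le\frac{\nu_i}{m+1}\,\E F(z^{\nu+e_i}).
\end{align*}
For $F=1$ both sides sum to one over $i$. So the number of points is almost surely $\nu_i$, and equality holds for all $F$. This recursion determines all moments of the cell masses, and the Dirichlet moments satisfy it.
\end{proof}

From now on, $\tilde P=\sum_{j\le n}D_j\delta_{Y_j}$, where $D\sim\Dir(r,\dots,r)$ is independent of the sample and $r\in\{1,2,\dots,\infty\}$. The case $r=\infty$ means $\tilde P=P_n$. Since $\E\sum_jD_j^2\le2/n$, every Hilbert-valued function $u$ satisfies
\begin{equation}\label{eq:var}
\E\Big\|\int u\,d(\tilde P-P)\Big\|^2\le\frac2n\int\|u\|^2dP .
\end{equation}

\begin{lemma}\label{lem:bias}
Assume {\rm(A)} and {\rm(D$_k$)}.
\begin{enumerate}
\item If $q$ is continuous, $\nu_i\ge1$ have sum $m$, and $D\sim\Dir(\nu)$, then
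$$\E\langle\nu/m-D,z(D)\rangle=\frac1m\,\E\tr L^{-1}\le\frac Cm\sum_{1\le j<N}j^{-2/k},$$
where $L$ is evaluated at $z(D)$.
\item For every $P$ and $n\ge2$, $\ 0\le\V(Q,P)-\E\V(Q,\tilde P)\le C\beta(n,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=\xi/\sum_i\xi_i$ with independent $\xi_i\sim{\rm Gamma}(\nu_i)$. Normalize $z=z(D)$ by $K^{\bar q}(z)=0$, so that $z$ is bounded. Differentiating this equation and $G^{\bar q}(z)=D$ gives $\xi_i\partial_{\xi_i}z=-L^{-1}e_i$. Integration by parts gives
$$\E[(\nu_i-\xi_i)z_i]=-\E[\xi_i\partial_{\xi_i}z_i]=\E(L^{-1})_{ii}.$$
Sum over $i$, and use the independence of $\sum_i\xi_i$ and $D$. With Lemma~\ref{lem:spec}, this proves part 1.

In part 2 the lower bound is Jensen's inequality. For the upper bound we may assume, by $L^1$ approximation, that $q$ is continuous. Extend $\V(Q,\cdot)$ to positive measures by $1$-homogeneity. The extension is concave, and its derivative at a multiple of $P'$ in the direction $\delta_y$ is $\varphi_{P'}^*(y)$.

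Take $r=1$ and put $v_n=\E\V(Q,\tilde P)$. With i.i.d.\ standard exponential $\xi_j$, we have $nv_n=\E\V(Q,\sum_{j\le n}\xi_j\delta_{Y_j})$. The identity $\E[F(\xi_n)-F(0)]=\E F'(\xi_n)$ and symmetry give
$$nv_n-(n-1)v_{n-1}=\E\int\varphi_{\tilde P}^*\,dP_n=v_n+\E\int\varphi_{\tilde P}^*\,d(P_n-\tilde P).$$
Condition on the sample and merge repeated points. By part 1, the last term is at most $C\beta(n,k)$. Since $v_l\to\V(Q,P)$,
$$\V(Q,P)-v_n\le C\sum_{l>n}\frac{\beta(l,k)}{l-1}\le C\beta(n,k).$$
For other values of $r$, concavity gives $\E\V(Q,\tilde P)\ge v_n$. Indeed, a ${\rm Gamma}(r)$ variable is a sum of $r$ exponential ones, and $P_n$ is the conditional mean of $\tilde P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Suppose first that $m=n$. Condition on the $Y_j$, let $\nu$ be their multiplicities, and form $z^\nu$ from $X_1,\dots,X_{n-1}$. An optimal assignment sends $X_n$ to the site that maximizes $\langle X_n,y_i\rangle+V(\nu-e_i)$, which is almost surely $T_{z^\nu}(X_n)$. Exchangeability and Lemma~\ref{lem:dir} give Xu's identity
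$$\E\V(Q_n,P_n)=\E\int\langle x,T_{z^\nu}(x)\rangle\,dQ=\E\V(Q,\tilde P),\qquad r=1 .$$
In general, concavity and averaging over subsamples give $\E\V(Q_l,P_l)\le\E\V(Q_m,P_n)\le\V(Q,P)$ for $l=\min(n,m)$. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:excess}
\E\int B_{\varphi_P}\,d\hat\pi=\V(Q,P)-\E\V(Q_m,P_n)\le C\beta .
\end{equation}
This proves part 1. Part 2 is Lemma~\ref{lem:gap} applied to the mean of $\hat\pi$, whose first marginal is $Q$.

For part 3 put
$$\Gamma(x)=\min_{y\in\Y}\{B_{\varphi_P}(x,y)+B_{\hat\varphi}(x,y)\}\in[0,C].$$
Since $B_{\hat\varphi}$ vanishes $\hat\pi$-almost everywhere, \eqref{eq:excess} gives $\E\int\Gamma\,dQ_m\le C\beta$. We transfer this bound to $Q$ when $m<\infty$.

Any set $A$ satisfies $\E\exp\{m(Q(A)/2-Q_m(A))\}\le1$. So, over a fixed family of $M$ sets, $\E\max_A(Q(A)-2Q_m(A))\le2\log(M)/m$. The map $\hat\varphi\mapsto\Gamma$ is $2$-Lipschitz in the uniform norm. By Lemma~\ref{lem:geom}, its range has an $\epsilon$-net with $\log M\le C\epsilon^{-k/2}$. For a nearest element $\Gamma'$ of the net, $\{\Gamma>3\epsilon\}\subset\{\Gamma'>2\epsilon\}\subset\{\Gamma>\epsilon\}$. Therefore
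$$\E Q(\Gamma>3\epsilon)\le2\,\E Q_m(\Gamma>\epsilon)+\min\{1,C\epsilon^{-k/2}/m\}.$$
Integrating over $0<\epsilon<C$ gives $\E\int\Gamma\,dQ\le C\beta$.

Let $y(x)$ be a measurable minimizer in the definition of $\Gamma$. Apply Lemma~\ref{lem:gap} to the law of $(x,y(x))$ under $Q$, once with $\varphi_P$ and once with $\hat\varphi$. We get $\|\nabla\hat\varphi-T\|_{L^1(Q)}\le C(\int\Gamma\,dQ)^{1/2}$. The bound for the potentials follows from the Poincar\'e inequality.
\end{proof}

\subsection*{H\"older densities}

In this part we assume (A$_\alpha$). Inverses of Hessians map vectors with zero sum to vectors modulo constants.

\begin{lemma}\label{lem:meyers}
There is $s_0\in(0,1]$ with the following property. Let $z\in\mathcal U$, $\sum_i\sigma_i=0$, $|\sigma_i|\le G_i$ and $h=(H^{\bar q})^{-1}\sigma$. For every $t\in(0,1]$ there is $v$ such that
$$H[v-h,v-h]\le Ct^{s_0}\quad\text{and}\quad|(Hv)_i|\le Ct^{-1}G_i\ \text{ for all }i.$$
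\end{lemma}

\begin{proof}
Let $L_0=\diag(G)^{-1}H$. On vectors modulo constants define $\|v\|_{(s)}=\|L_0^{(1+s)/2}v\|_{L^2(G)}$, so that $\|v\|_{(0)}^2=H[v,v]$ and $\|v\|_{(1)}=|Hv|_*$. By the three lines theorem, the operator norm of a fixed linear map for $\|\cdot\|_{(s)}$ is log-convex in $s$. For smooth $f$ and $0\le s\le1$, parts 1 and 2 of Lemma~\ref{lem:der} thus give
$$\|H^{-1}H^f\|_{(s)}\le\|f\|_\infty^{1-s}(\|f\|_\infty+\Lip(f))^s .$$

Now take $f=1-\bar q$. Extending $f$ to $\R^d$ and mollifying at dyadic scales, we write $f=\sum_{j\ge0}f_j$ with $f_j$ smooth, $\|f_j\|_\infty\le C2^{-j\alpha}$ and $\Lip(f_j)\le C2^{j(1-\alpha)}$. Hence $\|H^{-1}H^f\|_{(\alpha/2)}\le C$. On the other hand, $\|H^{-1}H^f\|_{(0)}\le\|f\|_\infty\le1-c$. By log-convexity, the norm is at most $1-c/2$ at some $s_0\in(0,\alpha/2)$ that depends only on these constants. Since $H^{\bar q}=H-H^f$, the Neumann series and the spectral gap of $L_0$ give
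$$\|h\|_{(s_0)}=\Big\|\sum_{j\ge0}(H^{-1}H^f)^jH^{-1}\sigma\Big\|_{(s_0)}\le C\|H^{-1}\sigma\|_{(1)}=C|\sigma|_*\le C .$$

By Lemma~\ref{lem:spec}, $h$ has a representative with $\|h\|_\infty\le C$. Put $v=(1+tL_0)^{-1}h$. The spectral theorem gives $\|v-h\|_{(0)}^2\le t^{s_0}\|h\|_{(s_0)}^2$. The resolvent is a Markov operator, so $\|L_0v\|_\infty=\|h-v\|_\infty/t\le C/t$.
\end{proof}

\begin{lemma}\label{lem:holder}
There is $\theta\in(0,1]$ with the following property. If $g$ is continuous, $\|g\|_\infty\le1$ and $\int g\,d\mu=0$, then $\rho(z)=\langle G^g(z),H^{\bar q}(z)^{-1}G^g(z)\rangle$ satisfies
$$|\rho(z)-\rho(z')|\le C\|z-z'\|_\infty^\theta,\qquad z,z'\in\mathcal U.$$
\end{lemma}

\begin{proof}
The spectral gap gives $0\le\rho\le C$. So we may assume $0<\epsilon:=\|u\|_\infty\le1$, where $u=z'-z$. We have
\begin{equation}\label{eq:varrho}
\rho(z)=\max_v\{2\langle G^g(z),v\rangle-H^{\bar q}(z)[v,v]\}.
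\end{equation}
We carry an almost optimal $v$ along the segment $z_s=z+su$. Put $e_s=H(z_s)[u,u]^{1/2}$, and note that
\begin{equation}\label{eq:es}
\int_0^1e_s^2\,ds=\langle G(z)-G(z'),u\rangle\le C\epsilon .
\end{equation}

Let $v_0$ be given by Lemma~\ref{lem:meyers} for $\sigma=G^g(z)$. It attains the maximum in \eqref{eq:varrho} up to $Ct^{s_0}$. Every cell has nonempty interior, so there is a continuous function $\eta$ with $\|\eta\|_\infty\le C/t$ and $G^\eta(z)=H(z)v_0$. In particular $\int\eta\,d\mu=0$. Define
$$v_s=H(z_s)^{-1}G^\eta(z_s).$$
Below, all quantities are evaluated at $z_s$. We have $|Hv_s|_*\le C/t$, and $H[v_s,v_s]\le C/t^2$ by \eqref{eq:gap}. For almost every $s$, $H\dot v_s=-H^\eta u-\dot Hv_s$. If $\sigma$ has zero sum and $w=H^{-1}\sigma$, then Lemma~\ref{lem:der} and \eqref{eq:gap} give
\begin{equation}\label{eq:vdot}
|\langle\sigma,\dot v_s\rangle|=|H^\eta[u,w]+\dot H[v_s,w]|\le Ct^{-1}(e_s+\epsilon)|\sigma|_* .
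\end{equation}

For $0<\ell\le1$, let $f$ be a mollification of $\bar q$ with $\|f-\bar q\|_\infty\le C\ell^\alpha$ and $\|f\|_{\mathcal C^2}\le C\ell^{-2}$. The function $\Phi(s)=2\langle G^g,v_s\rangle-H^f[v_s,v_s]$ is Lipschitz, with
$$\Phi'(s)=-2H^g[u,v_s]-\dot H^f[v_s,v_s]+2\langle G^g-H^fv_s,\dot v_s\rangle .$$
By Lemma~\ref{lem:der} and \eqref{eq:vdot}, $|\Phi'(s)|\le Ct^{-2}\ell^{-2}(e_s+\epsilon)$. Replacing $f$ by $\bar q$ changes $\Phi(s)$ by at most $C\ell^\alpha t^{-2}$. Thus \eqref{eq:varrho} and \eqref{eq:es} give
$$\rho(z')\ge\rho(z)-C\big(t^{s_0}+\ell^\alpha t^{-2}+t^{-2}\ell^{-2}\sqrt\epsilon\,\big).$$
Take $\ell=\epsilon^{1/8}$ and $t=\epsilon^{\alpha/32}$, and exchange the roles of $z$ and $z'$. The claim follows with $\theta=\alpha s_0/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\|g\|_\infty\le1$ and $\int g\,dQ=0$. For $|\tau|\le\frac12$ put $Q_\tau=(1+\tau g)Q$ and $\varphi_\tau=\varphi_{Q_\tau,P}$.

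Suppose first that $g$ is continuous and $P=\sum_ip_i\delta_{y_i}$ with all $p_i>0$. Define $R_P=SL^{-1}S^*$, where $S:L^2(p)\to L^2(Q)$ is the isometry $v\mapsto v\circ T$. The solution $z_\tau$ of $G^{(1+\tau g)\bar q}(z_\tau)=p$ is $\mathcal C^1$, with
$$\dot z_\tau=\big(H^{(1+\tau g)\bar q}\big)^{-1}G^{g\bar q}\qquad\text{at }z_\tau.$$
By Lemma~\ref{lem:spec}, applied to $Q_\tau$, we can normalize it so that $\|\dot z_\tau\|_\infty\le C$. For a second function $g'$ with the same properties as $g$,
$$\frac d{d\tau}\int g'\varphi_\tau\,dQ=-\big\langle G^{g'\bar q},\big(H^{(1+\tau g)\bar q}\big)^{-1}G^{g\bar q}\big\rangle\qquad\text{at }z_\tau .$$
The Hessian here lies between $(1-|\tau|)H^{\bar q}$ and $(1+|\tau|)H^{\bar q}$, so replacing it by $H^{\bar q}$ costs $O(|\tau|)$. By Lemma~\ref{lem:holder} and polarization, replacing $z_\tau$ by $z_0$ then costs $O(|\tau|^\theta)$. What remains is $-\int g'R_Pg\,dQ$. Integrating in $\tau$ and taking the supremum over $g'$, we obtain the first of the bounds
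\begin{equation}\label{eq:three}
\|\varphi_\tau-\varphi_0+\tau R_Pg\|_{L^1(Q)}\le C|\tau|^{1+\theta},\qquad\|\varphi_\tau-\varphi_0\|_\infty\le C|\tau|,\qquad\|R_Pg\|_\infty\le C .
\end{equation}
The other two follow from the bound on $\dot z_\tau$.

For general $P$, take finitely supported $P^l\to P$ weakly. For each $\tau$ the potentials converge uniformly. By \eqref{eq:three}, $R_{P^l}g$ is then Cauchy in $L^1(Q)$ and uniformly bounded, so it converges in $L^2(Q)$. The operators $R_{P^l}$ have norm at most $C$. Hence they converge strongly to a positive semidefinite operator $R_P$, and \eqref{eq:three} passes to the limit. It extends to measurable $g$ by bounded $L^2$ approximation. This proves \eqref{eq:lin1}, and \eqref{eq:lin2} follows by integrating $\frac d{d\tau}\V(Q_\tau,P)=\int g\varphi_\tau\,dQ$.

Next, $(\varphi_\tau^*-\varphi_0^*)\circ T+\varphi_\tau-\varphi_0=B_{\varphi_\tau}(\cdot,T(\cdot))$ is nonnegative. Its $Q$-integral is
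$$\V(Q_\tau,P)-\V(Q,P)-\tau\int g\varphi_\tau\,dQ=O(\tau^2).$$
By \eqref{eq:three}, $\tau^{-1}(\varphi^*_\tau-\varphi_0^*)\circ T$ is therefore within $C|\tau|^\theta$ of $R_Pg$ in $L^1(Q)$. Both functions are bounded by $C$. So $R_Pg=h_g\circ T$ for a centered $h_g\in L^2(P)$, and
\begin{equation}\label{eq:hg}
\|\tau^{-1}(\varphi_\tau^*-\varphi_0^*)-h_g\|_{L^2(P)}\le C|\tau|^{\theta/2}.
\end{equation}
The factorization extends to all $g\in L^2(Q)$ by density.

Since $\int T\,dQ=\int y\,dP=\int\nabla\varphi_\tau\,dQ_\tau$, we have $\tau\int gT\,dQ=\int(T-\nabla\varphi_\tau)\,dQ_\tau$. By \eqref{eq:lin2},
$$\int B_{\varphi_0}(x,\nabla\varphi_\tau)\,dQ_\tau=\frac{\tau^2}2\int gR_Pg\,dQ+o(\tau^2).$$
Lemma~\ref{lem:gap} now gives $\|\int gT\,dQ\|^2\le C\int gR_Pg\,dQ$. Thus $R_P=0$ forces $T$ to be constant.

Finally, for finitely supported $P$ and $k<4$, Lemma~\ref{lem:spec} gives $\|R_P\|_{\rm HS}^2=\sum_{j\ge1}\lambda_j^{-2}\le C$. The bound passes to strong limits by Fatou's lemma.
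\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\beta=\beta(n,k)$ and $w=\varphi_{\tilde P}-\varphi_P$. We first study $w$, and then compare $\hat\varphi$ with $\varphi_{\tilde P}$.

\emph{Step 1: linear functionals.} Let $g$, $Q_\tau$ and $\varphi_\tau$ be as in the preceding proof. By \eqref{eq:dual},
$$\Delta(\tau):=\V(Q_\tau,P)+\int\varphi_\tau^*\,d(\tilde P-P)-\V(Q_\tau,\tilde P)\ge0 .$$
Lemma~\ref{lem:bias}, applied to $Q_\tau$, gives $\E\Delta(\tau)\le C\beta$. Use \eqref{eq:lin2} with $\pm\tau g$, for both $P$ and $\tilde P$. The quadratic terms cancel in the central differences, and for $\tau>0$ we get
$$\int gw\,dQ=\int\frac{\varphi_\tau^*-\varphi_{-\tau}^*}{2\tau}\,d(\tilde P-P)+\frac{\Delta(-\tau)-\Delta(\tau)}{2\tau}+O(\tau^{1+\theta}).$$
Take $\tau=\frac12\beta^{1/(2+\theta)}$. By \eqref{eq:var} and \eqref{eq:hg},
\begin{equation}\label{eq:scalar}
\E\Big|\int gw\,dQ-\int h_g\,d\tilde P\Big|\le C\Big(\frac{\tau^{\theta/2}}{\sqrt n}+\frac\beta\tau+\tau^{1+\theta}\Big)\le C\beta^{\frac12+\frac\theta6}.
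\end{equation}

\emph{Step 2: the $L^1$ norm.} We have $\E\int B_{\varphi_P}(x,\nabla\varphi_{\tilde P})\,dQ=\E\Delta(0)$, so Lemma~\ref{lem:gap} gives $\E\|\nabla w\|_{L^1(Q)}\le C\sqrt\beta$. Let $\Pi$ be the conditional expectation given $\mathcal A_\ell$. The Poincar\'e inequality on each set of the partition gives
\begin{equation}\label{eq:high}
\E\|(1-\Pi)w\|_{L^1(Q)}\le C\ell\sqrt\beta .
\end{equation}
For centered $u$ we have $\|\Pi u\|_{L^1(Q)}=\sum_{A\in\mathcal A_\ell}|\int g_Au\,dQ|$, where $g_A=\mathbb I_A-Q(A)$. Hence \eqref{eq:var}, \eqref{eq:scalar} and \eqref{eq:high} give
$$\E\|w\|_{L^1(Q)}\le C\ell\sqrt\beta+C\ell^{-d}\big(\beta^{\frac12+\frac\theta6}+n^{-\frac12}\big).$$
If $k>2$, taking for $\ell$ a small negative power of $n$ yields $\E\|w\|_{L^1(Q)}\le Cn^{-(1+\gamma)/k}$.

Let now $k\le2$, so that $\lambda_j\ge cj$. For finitely supported $P$, apply part 1 of Lemma~\ref{lem:spec} to the eigenvectors of $L$. This gives
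$$\|(1-\Pi)R_P\|_{\rm HS}^2\le\sum_{j\ge1}\lambda_j^{-2}\min(1,C\ell\lambda_j)\le C\sqrt\ell\,\sum_{j\ge1}\lambda_j^{-3/2}\le C\sqrt\ell .$$
The bound extends to all $P$, and its left side equals $\int\|(1-\Pi)I_P\|_{L^2(Q)}^2dP$. Combining it with \eqref{eq:var}, \eqref{eq:scalar} and \eqref{eq:high}, we obtain
\begin{equation}\label{eq:bahadur}
\E\Big\|w-\int I_P\,d\tilde P\Big\|_{L^1(Q)}\le C\Big(\ell\sqrt\beta+\frac{\ell^{1/4}}{\sqrt n}+\ell^{-d}\beta^{\frac12+\frac\theta6}\Big)\le Cn^{-\frac12-\gamma},
\end{equation}
again for $\ell$ a small negative power of $n$.

For $r<\infty$ write $D_j=\xi_j/\sum_l\xi_l$, with i.i.d.\ Gamma variables of mean $1$ and variance $1/r$. For $r=\infty$ put $\xi_j=1$. The vectors $\xi_jI_P(Y_j)$ are i.i.d.\ and centered, with covariance $(1+1/r)R_P^2$. The CLT in Hilbert space and \eqref{eq:bahadur} give $\sqrt n\,w\underset w\to\sqrt{1+1/r}\,\mathbb G_P$. This proves the theorem for $r=\infty$.

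\emph{Step 3: two samples.} Let $r<\infty$. Condition on the $Y_j$, write $P_n=\sum_{i\le N}p_i\delta_{y_i}$ with distinct sites, and put $\nu=mp$. This is an integer vector. We may assume $N\ge2$. Form $z^{(j)}=z^{\nu+e_j}$ from $X_1,\dots,X_m$, and draw an index $J$ from $p$ independently of these points.

The law $\Dir(\nu+e_j)$ has density $D_j/p_j$ with respect to $\Dir(\nu)$. By Lemma~\ref{lem:dir}, the cell masses of $z^{(J)}$ thus have law $\Dir(\nu)$. So the centered version $\varphi'$ of $\varphi_{z^{(J)}}$ has the same law as $\varphi_{\tilde P}$. It remains to prove that
\begin{equation}\label{eq:close}
\E\|\hat\varphi-\varphi'\|_{L^1(Q)}\le C\beta\log n .
\end{equation}

An optimal $\hat z$ gives equality in \eqref{eq:weak} for the counts $\nu$. Applying \eqref{eq:weak} to $\nu+e_j-e_i$, we get
$$\hat z_i-\hat z_j\le V(\nu)-V(\nu+e_j-e_i)=z_i^{(j)}-z_j^{(j)}\qquad\text{for all }i,j.$$
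This has two consequences. First, $\Lag_i(\hat z)\subset\Lag_i(z^{(i)})$. Second, if we shift $\hat z$ so that $\hat z_j=z^{(j)}_j$, then
$$0\le z_i^{(j)}-\hat z_i\le\omega_{ij}:=z_i^{(j)}-z_j^{(j)}+z_j^{(i)}-z_i^{(i)}.$$
Hence $0\le\varphi_{\hat z}-\varphi_{z^{(j)}}\le\omega_{ij}$ on $\Lag_i(\hat z)$. After centering,
$$\|\hat\varphi-\varphi'\|_{L^1(Q)}\le2\sum_iQ(\Lag_i(z^{(i)}))\,\omega_{iJ}.$$

The variable $Q(\Lag_i(z^{(i)}))$ has law ${\rm Beta}(\nu_i+1,m-\nu_i)$. It exceeds $x\in(0,1)$ with probability $\PP({\rm Bin}(m,x)\le\nu_i)\le2^{\nu_i}e^{-mx/2}$. So, outside an event of probability at most $2n^{-2}$, it is at most $6p_i\log n$ for every $i$. On that event we use that the potentials are bounded. Finally, with $D\sim\Dir(\nu)$, the density formula above and Lemma~\ref{lem:bias} give
$$\E\sum_{i,j}p_ip_j\omega_{ij}=2\sum_jp_j\E\big[\langle p,z^{(j)}\rangle-z_j^{(j)}\big]=2\,\E\langle p-D,z(D)\rangle\le C\beta .$$
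This proves \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Apply \eqref{eq:bahadur} with $r=1$ and with $r=\infty$. With standard exponential $\xi_j$,
$$\sqrt n(\varphi_{\tilde P}-\varphi_{P_n})=n^{-1/2}\sum_{j\le n}(\xi_j-1)I_P(Y_j)+o_{\PP}(1)\qquad\text{in }L^1(Q).$$
The conditional multiplier CLT in Hilbert space \cite[Chapter~10]{LT} finishes the proof.
\end{proof}

\subsection*{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $d=k$. For $d>k$, take the product of $Q$ with the uniform law in the other coordinates. The potential does not depend on those coordinates, and averaging an estimator over them does not increase its error. Fix an integer $M$ with
\begin{equation}\label{eq:M}
ak(1-1/M)>1+\alpha .
\end{equation}

\emph{Step 1: a building block.} For $0<t<1$, let $\Phi_t(u)=\frac12\max\{\|u\|^2,\|u\|,t\}$. This convex function equals $\frac12\|u\|^2$ outside the unit ball. Its gradient pushes the uniform law on that ball to a mixture of $\delta_0$, with weight $t^k$, and the uniform law on the sphere of radius $\frac12$. The image is thus affine in $t^k$.

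Choose distinct laws $\mathsf m_0,\mathsf m_1$ for $t$ under which $t^k$ has the same first $M$ moments. For instance, give weight $2^{-M}\binom{M+1}i$ to $t^k=\frac{i+1}{M+3}$, where $0\le i\le M+1$ is even for $\mathsf m_0$ and odd for $\mathsf m_1$. Let $\kappa(u)=u_1\kappa_0(\|u\|)$, with $\kappa_0\in\mathcal C_c^\infty(0,1)$ and $|\kappa_0|\le\frac12$. Then $\int\kappa=0$, and we put
$$\Psi(t)=\int\kappa\,\partial_1\Phi_t\,du=\int_{\|u\|>t}\frac{u_1^2}{2\|u\|}\kappa_0(\|u\|)\,du .$$
The distribution functions of $\mathsf m_0$ and $\mathsf m_1$ differ on an interval. So we can choose $\kappa_0$ with $\int\Psi\,d\mathsf m_0\ne\int\Psi\,d\mathsf m_1$.

For $j\ge2$ let $\delta_j=8^{-j^2}$, $A_j=8^{-j}[2,3]^k$ and $A_j'=8^{-j}(1,4)^k$. The cubes $A_j'$ are disjoint. In $A_j$ place a grid of $N_j=(8^{-j}/(2\delta_j))^k$ disjoint open balls of radius $\delta_j$, with set of centers $\mathcal B_j$. Define
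$$q(x)=1+\sum_{j\ge2}\delta_j^\alpha\sum_{b\in\mathcal B_j}\kappa\big((x-b)/\delta_j\big).$$
This is an $\alpha$-H\"older probability density on $[0,1]^k$, with values in $[\frac12,\frac32]$.

\emph{Step 2: perturbing a given target.} Let $0\le\Lambda'<\Lambda<1$ and $\lambda=\Lambda-\Lambda'$, and let $P'$ be a probability on $[-\Lambda',1]^k$. For $\eta>0$ set
$$\bar\varphi(x)=\max\Big\{\varphi_{P'}(x),\ \varphi_{P'}(0)+\eta-\Lambda\sum_ix_i+\frac\lambda2\|x\|^2\Big\},\qquad\bar T=\nabla\bar\varphi .$$
Since $\varphi_{P'}(x)\ge\varphi_{P'}(0)-\Lambda'\sum_ix_i$, we have $\bar\varphi=\varphi_{P'}$ outside $E=\{\sum_ix_i\le2\eta/\lambda\}$. Near the origin, $\bar\varphi$ is the quadratic function. Take $j$ so large that this is the case on $A_j'$, and write $\delta=\delta_j$.

For $\bt=(t_b)_{b\in\mathcal B_j}$, define $\varphi^\bt$ by adding $\lambda\delta^2(\Phi_{t_b}(u)-\frac12\|u\|^2)$ to $\bar\varphi$ on the ball centered at $b$, where $u=(x-b)/\delta$. On $A'_j$ this is a maximum of convex functions, so $\varphi^\bt$ is convex. Moreover $0\le\varphi^\bt-\bar\varphi\le\delta^2/2$. On the ball centered at $b$, its gradient is
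$$T^\bt(x)=\bar T\big(b+\delta\nabla\Phi_{t_b}(u)\big).$$
Let $Q^\circ$ be obtained from $Q$ by deleting the $j$-th term of $q$, and put $P^\bt=T^\bt\sharp Q^\circ$. This measure is supported in $[-\Lambda,1]^k$. Its total variation distance from $P'$ is at most $Q(E)$, which tends to zero with $\eta$.

\emph{Step 3: the potential from $Q$ to $P^\bt$.} Write $\varphi=\varphi_{Q,P^\bt}$ and $T=\nabla\varphi$. We can couple $X\sim Q$ and $X^\circ\sim Q^\circ$ so that they differ with probability at most $\delta^\alpha$, and lie in the same ball when they differ. Then $(X,T^\bt(X^\circ))$ is a coupling of $Q$ and $P^\bt$, and
$$B_{\varphi^\bt}(X,T^\bt(X^\circ))\le\langle T^\bt(X)-T^\bt(X^\circ),X-X^\circ\rangle\le2\delta^2\,\mathbb I\{X\ne X^\circ\}.$$
The optimal plan minimizes the integral of $B_{\varphi^\bt}$. With Lemma~\ref{lem:gap}, this gives
\begin{equation}\label{eq:near}
\int B_{\varphi^\bt}(x,T(x))\,dQ\le2\delta^{2+\alpha},\qquad\|T-T^\bt\|_{L^1(Q)}\le C\delta^{1+\alpha/2}.
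\end{equation}

Choose $\chi\in\mathcal C_c^\infty(A_j')$ with $\chi(x)=x_1$ on $A_j$ and $\|D^2\chi\|_\infty\le C8^j$. Let $h=\lambda\chi\circ\bar T^{-1}$ on $\bar T(A_j')$, and $h=0$ elsewhere. By strict convexity of $\bar\varphi$ on $A_j'$, only points of $A_j'$ are sent to $\bar T(A'_j)$. So $\nabla h\circ\bar T=\nabla\chi$ almost everywhere.

On $\bar T(A_j')$ the function $\bar\varphi^*$ has Hessian $\lambda^{-1}{\rm I}_k$. Hence $C8^j\bar\varphi^*\pm h$ are convex, which implies
$$|h(y)-h(\bar T(x))-\langle\nabla\chi(x),y-\bar T(x)\rangle|\le C8^jB_{\bar\varphi}(x,y)\le C8^j\big(B_{\varphi^\bt}(x,y)+\delta^2\big).$$
Apply this with $y=T(x)$ and with $y=T^\bt(x)$, subtract, and use \eqref{eq:near}:
\begin{equation}\label{eq:resonance}
\int\big(h\circ T-h\circ T^\bt\big)\,dQ=\int\langle\nabla\chi,T-T^\bt\rangle\,dQ+O(8^j\delta^2).
\end{equation}
Since $T\sharp Q=T^\bt\sharp Q^\circ$, the left side equals
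$$\int h\circ T^\bt\,d(Q^\circ-Q)=-\lambda\delta^{1+\alpha+k}\sum_b\Psi(t_b).$$
On the right side of \eqref{eq:resonance}, replacing $dQ$ by $dx$ costs $O(\delta^{1+3\alpha/2})$, by \eqref{eq:near}. We then integrate by parts and replace $\varphi^\bt$ by $\bar\varphi$. With $s_j=\lambda(8^{-j}/2)^k\delta^{1+\alpha}$, the result is
\begin{equation}\label{eq:tilt}
\int(\varphi_{P^\bt}-\bar\varphi)\,\tr(D^2\chi)\,dx=s_j\Big(\frac1{N_j}\sum_{b\in\mathcal B_j}\Psi(t_b)+o(1)\Big)
\end{equation}
as $j\to\infty$, uniformly in $\bt$. Here we used $8^j=\delta^{-o(1)}$ and $0<\alpha<1$.

\emph{Step 4: testing.} Consider the two priors under which the $t_b$ are i.i.d.\ with law $\mathsf m_0$ or $\mathsf m_1$. Let $n=\lfloor N_j^{1-1/M}\rfloor$, and generate the sample as $Y_i=T^\bt(X_i^\circ)$ with i.i.d.\ $X_i^\circ\sim Q^\circ$. Some ball contains more than $M$ of the $X_i^\circ$ with probability at most $N_j(n/N_j)^{M+1}\le N_j^{-1/M}$. Otherwise, given which points fall in which ball, the law of the sample is a polynomial of degree at most $M$ in each $t_b^k$. So the total variation distance between the two marginal laws of the sample tends to zero.

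By the law of large numbers, the left side of \eqref{eq:tilt}, divided by $s_j$, converges to different constants under the two priors. By \eqref{eq:M}, $8^jn^{-a}=o(s_j)$. Suppose that $\tilde\varphi_n$ were within $2n^{-a}$ of $\varphi_{P^\bt}$ with probability at least $3/5$ for every $\bt$. Substituting it into \eqref{eq:tilt} would give a test between the priors with both error probabilities at most $2/5+o(1)$, which is impossible. Hence, for every large $j$, some $\bt$ satisfies
\begin{equation}\label{eq:fail}
\PP\big(\|\tilde\varphi_n-\varphi_{P^\bt}\|_{L^1(Q)}>2n^{-a}\big)\ge\tfrac25\qquad\text{when }Y_i\sim P^\bt .
\end{equation}

\emph{Step 5: a single target.} Start from $P^0=Q$, and apply Steps 2--4 repeatedly, with $\Lambda=1-2^{-l}$ at stage $l\ge1$. We obtain measures $P^l$ and sample sizes $n_l\to\infty$ for which \eqref{eq:fail} holds. By continuity of the potential, there is $\omega_l\in(0,1/(15n_l)]$ such that $\|\varphi_P-\varphi_{P^l}\|_{L^1(Q)}\le n_l^{-a}$ for every $P$ on $[-1,1]^k$ within total variation distance $\omega_l$ of $P^l$. At stage $l+1$, choose $\eta$ so that $P^{l+1}$ is within $2^{-l}\min_{1\le i\le l}\omega_i$ of $P^l$.

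Then $P^l$ converges to a probability $P$ that lies within $\omega_l$ of $P^l$ for every $l\ge1$. For samples from $P$,
$$\PP\big(\|\tilde\varphi_{n_l}-\varphi_P\|_{L^1(Q)}>n_l^{-a}\big)\ge\tfrac25-n_l\omega_l\ge\tfrac13\qquad\text{for all }l\ge1 .$$
This completes the proof.
\end{proof}

\end{document}
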